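# On the Hardness of Approximating Concave Mixed-Integer Quadratic Programming with a Perfect Extended Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Pia showed that an ϵ-approximate solution to a Concave Mixed-Integer Quadratic Programming problem, with $p$ integer variables and a fixed number $k$ of negative eigenvalues, can be found by solving $O(2^p\epsilon^{-k/2})$ mixed-integer linear programs. We ask whether the factor $2^p$ is still needed when linear optimization is easy. To this end we study instances whose constraints describe the convex hull of the feasible points once auxiliary continuous variables are projected out. We prove that finding an ϵ-approximate solution to such an instance is $\mathcal{NP}$-hard for $k=1$ and every $\epsilon<1$. This holds although the continuous relaxation has the same optimal value and admits a fully polynomial approximation scheme. For fixed $k$, we approximate these instances in time $2^p\epsilon^{-k/2}$ times a polynomial. Under the Strong Exponential Time Hypothesis, no smaller power of $2^p\epsilon^{-k/2}$ suffices.

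*Key words:* mixed-integer quadratic programming; hardness of approximation; extended formulations

## 1 Introduction

A *Concave Mixed-Integer Quadratic Programming* (Concave MIQP) problem has the form

$$
\begin{aligned}
\text{minimize}\quad & g(x):=x^\top Hx+h^\top x\\
\text{subject to}\quad & Ax\ge b\\
& x\in\mathbb Z^p\times\mathbb R^{n-p},
\end{aligned}\tag{1}
$$

with rational data and a symmetric negative semidefinite matrix $H$ of rank $k\ge1$. Exact optimization is $\mathcal{NP}$-hard already for $p=0$ and $k=1$ [17]. Let $g^*$ and $g_{\max}$ be the minimum and the maximum of $g$ on the feasible region. A feasible point $x$ is an *ϵ-approximate solution* if

$$g(x)-g^*\le\epsilon\,(g_{\max}-g^*).$$

For $p=0$, Vavasis [19] finds such a point by solving $O(\lceil\sqrt{k/\epsilon}\rceil^k)$ linear programs (LPs). For general $p$, Del Pia [4] finds one in time

$$O\left(2^p\left\lceil\sqrt{k/\epsilon}\right\rceil^k\tau\right),\tag{2}$$

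where $\tau$ is the time needed for one mixed-integer linear program (MILP) with $p$ integer variables.

The integer variables enter (2) twice. They make $\tau$ large, and they produce the factor $2^p$, which counts the parity classes into which the algorithm splits the feasible region. The arguments in [4, 7] against a polynomial dependence on $p$ use the hardness of the linear case, so they account only for $\tau$.

There are two reasons to hope that $2^p$ disappears when linear optimization is easy. First, a concave function attains its minimum over a polytope at a vertex. Once the convex hull of the feasible region is known, integrality therefore has no effect on the optimal value. Second, Del Pia [5] did remove the factor for separable objectives and totally unimodular constraints. We show that knowing the convex hull is not enough.

### 1.1 Our contribution

We call a variable of (1) *auxiliary* if it is continuous and does not occur in $g$. Let $P:=\{x:Ax\ge b\}$, and let $Q$ be the projection of $P$ onto the non-auxiliary variables. We say that the instance is *perfect* if $P$ is a nonempty polytope and every vertex of $Q$ satisfies the integrality constraints.

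In a perfect instance, $Ax\ge b$ is an extended formulation of the convex hull of the projected feasible region. Every linear function of the non-auxiliary variables can then be minimized over the feasible region by linear programming.

We denote the size of the input by $\varphi$. The Strong Exponential Time Hypothesis (SETH) [11] states that for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$. Our main result is the following.

**Theorem 1.** *Fix a rational $\epsilon\in(0,1)$. It is $\mathcal{NP}$-hard to find an ϵ-approximate solution to a perfect instance of* (1)*, even if $k=1$ and all integer variables are binary. Under SETH, this cannot be done in time $2^{(1-\delta)p}\operatorname{poly}(\varphi)$ for any $\delta>0$.*

In the hard instances, $Q$ is an integral polytope in $\mathbb R^{p+1}$, and $g$ takes only the values $0$ and $1$ on its integer points. Vavasis' algorithm applies to the continuous relaxation, but it measures its error against the range of $g$ on all of $Q$, which is exponentially large.

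The next two results determine the joint dependence on $p$ and ϵ.

**Theorem 2.** *Assume SETH, and fix $k\ge1$ and $\delta>0$. No algorithm finds an ϵ-approximate solution to every perfect instance of rank $k$ in time*

$$\left(2^p\epsilon^{-k/2}\right)^{1-\delta}\operatorname{poly}(\varphi).$$

*For every fixed rational $\omega\in(0,1]$, this remains true on inputs with binary integer variables and $p=\omega\log_2(2^p\epsilon^{-k/2})+O(1)$.*

**Theorem 3.** *Fix $k\ge1$. Given a perfect instance of rank $k$, with general integer variables, and a rational $\epsilon\in(0,1]$, one can find an ϵ-approximate solution in time $2^p\epsilon^{-k/2}\operatorname{poly}(\varphi)$.*

The last part of Theorem 2 shows that the two costs multiply. For example, it excludes the running time $(2^p+\epsilon^{-k/2})\operatorname{poly}(\varphi)$. Moreover, on our hard instances every MILP solved by the algorithm of [4] reduces to an LP. Hence, for fixed $k$ and under SETH, the factor in front of $\tau$ in (2) has the optimal exponent even when $\tau$ is polynomial.

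Both lower bounds come from one family of polytopes. Let $D:=\{0,1\}^k$. For $x=(x^1,\dots,x^L)\in(\mathbb R^k)^L$, let

$$y(x):=\sum_{i=1}^L2^{L-i}x^i.$$

If $x\in D^L$, then $x$ lists the binary digits of the vector $y(x)$. We call a function

$$s(x)=\max_{l=1,\dots,m}\left(\alpha_l^\top x+\beta_l\right)$$

*admissible* if its data are rational, $\|\alpha_l\|_\infty\le1$ for every $l$, and $0\le s\le1$ on $D^L$. Writing $\|\cdot\|$ for the Euclidean norm, we define

$$Q(s):=\operatorname{conv}\left\{(x,t):x\in D^L,\ \ \|y(x)\|^2+s(x)\le t\le\|y(x)\|^2+1\right\}.$$

**Theorem 4.** *Fix $k\ge1$. Given an admissible function $s$, one can construct a linear system that defines a polytope whose projection is $Q(s)$, in time polynomial in $L$ and in the size of $s$.*

Minimizing an admissible function over $D^L$ is $\mathcal{NP}$-hard. Theorem 4, with $k=1$, says that adding one fixed square to any such function gives its convex envelope a compact description. A concave objective of rank one can then subtract the square again.

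We stress that perfection is a condition on $Q$. We do not claim that the vertices of $P$ itself satisfy the integrality constraints, and we do not know whether Theorem 1 holds under that stronger requirement.

### 1.2 Related algorithms and lower bounds

The closest positive result is [5]. It treats pure integer problems with a separable concave objective in which $k$ variables appear nonlinearly. If all subdeterminants of $A$ are at most $\Delta$ in absolute value and $k$ is fixed, it needs a number of integer linear programs polynomial in $n$, $\Delta$ and $1/\epsilon$. For totally unimodular $A$, it needs $(3+\lceil\sqrt{k(1+1/\epsilon)}\rceil)^k$ LPs.

The approximation schemes of Goyal and Ravi [9] and of Mittal and Schulz [16] for low-rank quasi-concave minimization return extreme points, so they apply to integral polytopes. Their guarantee is multiplicative and requires sign and monotonicity assumptions. Theorem 1 shows that, unless $\mathcal P=\mathcal{NP}$, the guarantee of [4, 19] does not transfer to integer points in the same generality.

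The algorithm of [4] has been extended to indefinite objectives of fixed rank [6], and to objectives with a fixed number of negative eigenvalues [7]. Both extensions keep $p$ fixed. Herrmann [10] proved that concave integer quadratic programming is W[1]-hard when parameterized by the number of variables. That result concerns exact optimization with growing rank, whereas Theorem 1 has rank one and constant accuracy.

Lubin, Zadik and Vielma [15] used parity to show that the piecewise linear function through all integer points of a parabola has no mixed-integer convex formulation. Our instances exploit the same geometry. Formulations of logarithmic size that approximate a disk or a parabola are due to Ben-Tal and Nemirovski [3] and, building on Yarotsky [20], to Beach, Hildebrand and Huchette [2]. The formulation in [2] gives the convex hull after its binary variables are projected out, but it has fractional vertices. We need the convex hull in a space that retains the binary variables, and we need it in the presence of an arbitrary admissible $s$.

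Our proofs borrow several tools. We hash modulo small primes as in [8]. Kaibel, Pashkovich and Theis [13] used families of hash functions to build extended formulations as convex hulls of unions, whereas ours is an intersection. Each member of the intersection applies a lift-and-project step [1] to a flow polytope. The analysis compares distributions one scale at a time, in the spirit of sparse recovery for the earth mover distance [12]. Theorem 3 combines a standard branch-and-bound scheme with the parity argument of [4].

## 2 Description of the instances

We first derive Theorems 1 and 2 from Theorem 4. The rest of the section proves Theorem 4.

We call the elements of $D$ *digits* and the elements of $D^i$ *words of length $i$*. The prefix of length $i$ of a word $w$ is denoted by $w^{\le i}$. We set

$$a_i:=2^{L-i},\qquad y^i(w):=\sum_{j\le i}a_jw^j,$$

so that $y^0=0$ and $y^L=y$. We often use that $\sum_{i=j+1}^La_i<a_j$. For $w\in D^L$ we have

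$$\|y(w)\|^2=\sum_{i=1}^L\left(a_i^2\,\mathbf 1^\top w^i+2a_i\,(w^i)^\top y^{i-1}(w)\right).\tag{3}$$

### 2.1 Reduction from satisfiability

Consider a formula in conjunctive normal form with $N$ variables. We may assume that no clause contains a variable twice. Let $L:=\lceil N/k\rceil$, and identify the Boolean variables with $N$ of the $kL$ coordinates of $x$. Each literal is then a coordinate, or one minus a coordinate.

For a clause $C$, let $s_C(x)$ be one minus the sum of its literals. Let $s$ be the maximum of $0$ and of all the functions $s_C$. On $D^L$, the function $s$ equals $0$ at satisfying assignments and $1$ elsewhere, and it is admissible.

Write $L=L_1+L_2$ with nonnegative integers $L_1,L_2$, and consider

$$
\begin{aligned}
\text{minimize}\quad & g(x,t):=t-\|y(x)\|^2\\
\text{subject to}\quad & (x,t)\in Q(s)\\
& x^1,\dots,x^{L_1}\in\mathbb Z^k,
\end{aligned}\tag{4}
$$

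where $Q(s)$ is described by the system of Theorem 4. This is a Concave MIQP problem of rank $k$ with $p=kL_1$ binary variables, and it is constructed in polynomial time. It is perfect because all vertices of $Q(s)$ are integral.

**Claim 1.** *If the formula is satisfiable, then $g^*=0$. Otherwise $g^*\ge1$. In both cases, $g_{\max}\le1+k(2^{L_2}-1)^2/4$.*

*Proof of claim.* A feasible point $(x,t)$ is the mean of a random point $(w,t')$ with $w\in D^L$ and $s(w)\le t'-\|y(w)\|^2\le1$. Since $y$ is linear,

$$g(x,t)=\mathbb E\left[t'-\|y(w)\|^2\right]+\mathbb E\,\|y(w)-y(x)\|^2.$$

The first term lies between $\min_{D^L}s$ and $1$, and the second is nonnegative. Each point $(w,\|y(w)\|^2+s(w))$ with $w\in D^L$ is feasible. Hence $g^*=\min_{D^L}s$.

As $x^1,\dots,x^{L_1}$ are binary, the first $L_1$ digits of the random word $w$ are constant. Each coordinate of $y(w)$ thus lies in an interval of length $2^{L_2}-1$, and its variance is at most $(2^{L_2}-1)^2/4$. ◇

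It follows that, whenever

$$\epsilon\left(1+k(2^{L_2}-1)^2/4\right)<1,\tag{5}$$

an ϵ-approximate solution to (4) has value less than $1$ if and only if the formula is satisfiable.

*Proof of Theorem 1.* Take $k=1$ and $L_2=0$. Then $p=N$, and (5) holds for every $\epsilon<1$. This proves $\mathcal{NP}$-hardness. An algorithm with running time $2^{(1-\delta)p}\operatorname{poly}(\varphi)$ would solve $\kappa$-SAT in time $2^{(1-\delta)N}\operatorname{poly}(N)$ for every $\kappa$, contradicting SETH. □

*Proof of Theorem 2.* Take $L_1:=\lfloor\omega L\rfloor$ and $\epsilon:=4^{-L_2}/(2k)$. Then (5) holds, and

$$2^p\epsilon^{-k/2}=(2k)^{k/2}\,2^{kL}=O(2^N).$$

Moreover, $p=\omega kL+O(1)=\omega\log_2(2^p\epsilon^{-k/2})+O(1)$. The running time in the statement would again contradict SETH. □

We can now justify the remark on the algorithm of [4], run with $y(x)$ as its nonlinear variables. Each of its MILPs either has no additional constraint, fixes a parity class, or confines $y(x)$ to part of the bounding box of one parity class. In the first case it is an LP, since (4) is perfect. In (4), different classes have disjoint bounding boxes, so in the other two cases all integer variables are fixed.

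### 2.2 The extended formulation

Let $s$ be any admissible function, and define the polyhedra

$$
\begin{aligned}
Q^+&:=\operatorname{conv}\{(x,t):x\in D^L,\ t\le\|y(x)\|^2+1\},\\
Q^-&:=\operatorname{conv}\{(x,t):x\in D^L,\ t\ge\|y(x)\|^2+s(x)\}.
\end{aligned}
$$

If $(x,t)$ lies in both, then there are $t^-\le t\le t^+$ with $(x,t^-),(x,t^+)\in Q(s)$. Hence $Q(s)=Q^+\cap Q^-$.

The description of $Q^+$ is classical [14]. It consists of the points with $x\in[0,1]^{kL}$ and

$$t\le1+\sum_{r=1}^k\sum_{i,j=1}^La_ia_j\min\{x^i_r,x^j_r\}.\tag{6}$$

Indeed, the right-hand side is concave and equals $\|y(x)\|^2+1$ on $D^L$, so (6) is valid for $Q^+$. Conversely, round all coordinates of $x$ at one common threshold, drawn uniformly from $[0,1]$. The resulting word $w$ has mean $x$, and the mean of $\|y(w)\|^2+1$ is the right-hand side of (6). To make (6) linear, we replace each minimum with a nonnegative variable bounded above by both arguments.

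We now turn to $Q^-$. For a prime $q$, let $G_q$ be the digraph with nodes $(i,v)$, where $i\in\{0,\dots,L\}$ and $v\in(\mathbb Z/q\mathbb Z)^k$. For each $i\ge1$, each $v$ and each $d\in D$, it has an arc from $(i-1,v)$ to $(i,2v+d)$. This arc has *layer* $i$ and *label* $d$. Reading the digits of a word $w\in D^i$ as labels gives a path from $(0,0)$ that ends at

$$\left(i,\ y^i(w)/a_i\bmod q\right).$$

A *flow* is a nonnegative vector indexed by the arcs that vanishes on the arcs leaving $(0,v)$ for $v\ne0$, and satisfies conservation at all nodes $(i,v)$ with $0<i<L$. Every flow is a nonnegative combination of paths of words in $D^L$. For a flow $f$, we define two linear functions:

- $\xi^i(f)\in\mathbb R^k$ is the sum of the labels of the arcs of layer $i$, weighted by $f$;
- $\lambda_v(f)$ is the amount of flow entering $(L,v)$.

The *system of $q$* has the variables $(x,t)$, a flow $f$, and a flow $f^{i,d}$ for each $i=1,\dots,L$ and $d\in D$. We require $f^{i,d}$ to vanish on the arcs of layer $i$ whose label is not $d$. For each $v$, the system also has a vector $z_v=(z_v^1,\dots,z_v^L)$ and a scalar $\sigma_v$. The remaining constraints are, for all $i$, $v$ and $l$,

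$$\sum_v\lambda_v(f)=1,\qquad x^i=\xi^i(f),\qquad f=\sum_{d\in D}f^{i,d},\tag{7}$$

$$z^i_v=\sum_{d\in D}\lambda_v(f^{i,d})\,d,\qquad 0\le\sigma_v\le1,\qquad\sigma_v\ge\alpha_l^\top z_v+\beta_l\lambda_v(f),\tag{8}$$

$$t\ge\sum_{i=1}^L\Big(a_i^2\,\mathbf 1^\top x^i+2a_i\sum_{d\in D}\sum_{j<i}a_j\,d^\top\xi^j(f^{i,d})\Big)+\sum_v\sigma_v.\tag{9}$$

This system is a relaxation of $Q^-$. To see this, take $x\in D^L$ and let $f$ be its path. Set $f^{i,d}:=f$ if $d=x^i$, and $f^{i,d}:=0$ otherwise. Set $(z_v,\sigma_v):=(x,s(x))$ at the end node of the path, and $(z_v,\sigma_v):=(0,0)$ elsewhere. Then (7) and (8) hold. By (3), the right-hand side of (9) is $\|y(x)\|^2+s(x)$.

We will show that in every direction, one of polynomially many such relaxations is exact. Let

$$K:=28kL,\qquad M:=kK^2L^4.$$

**Proposition 1.** *Let $c\in\mathbb R^{kL}$, and let $\Phi^*$ be the minimum over $w\in D^L$ of*

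$$\Phi(w):=\|y(w)\|^2+s(w)+c^\top w.$$

*Among the first $M$ primes there is a prime $q$ such that every solution of the system of $q$ satisfies $t+c^\top x\ge\Phi^*$.*

*Proof of Theorem 4.* Impose the systems of the first $M$ primes on the same variables $(x,t)$, each with its own copy of the other variables. The projection onto $(x,t)$ contains $Q^-$.

Conversely, consider an inequality $\gamma t+c^\top x\ge\beta$ that is valid for $Q^-$. Then $\gamma\ge0$. If $\gamma=0$, the inequality follows from $x\in[0,1]^{kL}$, which is implied by (7). If $\gamma>0$, it follows from Proposition 1 applied to $c/\gamma$. Hence the projection equals $Q^-$.

Adding the linear version of (6) gives a polytope that projects onto $Q(s)$. The $M$-th prime is $O(M\log M)$, and $G_q$ has $L(2q)^k$ arcs. For fixed $k$, the construction therefore takes polynomial time. □

It remains to prove Proposition 1. We fix $c=(c^1,\dots,c^L)$ for the rest of the section.

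### 2.3 Choice of the prime

Let $\theta^i:=-(a_i^2\mathbf 1+c^i)/(2a_i)$. By (3),

$$\Phi(w)=\sum_{i=1}^L\Phi_i(w)+s(w),\qquad\text{where}\quad\Phi_i(w):=2a_i\,(w^i)^\top\left(y^{i-1}(w)-\theta^i\right).$$

If $y^{i-1}(w)=Y$, then the smallest value of $\Phi_i$ over all choices of the digit $w^i$ is

$$\psi_i(Y):=2a_i\sum_{r=1}^k\min\{Y_r-\theta^i_r,\,0\}.$$

In each coordinate, $\psi_i$ is nondecreasing with slope at most $2a_i$. We define the *regret* of the $i$-th digit by

$$\rho_i(w):=\Phi_i(w)-\psi_i(y^{i-1}(w)).$$

The regret depends only on $w^{\le i}$ and is a sum of $k$ nonnegative terms. The $r$-th term is $0$ for one value of the bit $w^i_r$, and $2a_i|y^{i-1}_r(w)-\theta^i_r|$ for the other. In particular, every word of length less than $L$ can be extended by a digit of regret zero.

Let $T_0$ consist of the empty word, and for $i\ge1$ let

$$T_i:=\left\{w\in D^i:\ \rho_j(w)\le Ka_j^2\ \text{ for } j=1,\dots,i\right\}.$$

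These sets are small enough for a small prime to tell their elements apart.

**Claim 2.** *Among the first $M$ primes there is a prime $q$ such that, for every $i$, distinct words of $T_i$ end at distinct nodes of $G_q$.*

*Proof of claim.* For $r=1,\dots,k$, let

$$N_{i,r}:=\{y^i_r(w)/a_i:w\in T_i\}\subseteq\{0,\dots,2^i-1\}.$$

Each element of $N_{i,r}$ has the form $2u$ or $2u+1$ with $u\in N_{i-1,r}$. If both occur for the same $u$, then the formula for the regret gives

$$2a_i\,|2a_iu-\theta^i_r|\le Ka_i^2.$$

This confines $u$ to an interval of length $K/2$. Therefore $|N_{i,r}|\le|N_{i-1,r}|+K/2+1$, and so $|N_{i,r}|\le1+L(K/2+1)\le KL$.

Now multiply the positive differences of all pairs of distinct elements of $N_{i,r}$, over all $i$ and $r$. There are fewer than $kL(KL)^2$ factors, each less than $2^L$. The product is thus less than $2^M$, and one of the first $M$ primes does not divide it. For this prime $q$, reduction modulo $q$ is injective on every $N_{i,r}$. The claim follows because a word $w\in D^i$ is determined by $y^i(w)/a_i$. ◇

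### 2.4 Exactness in one direction

We fix the prime $q$ of Claim 2 and a solution of its system. Our goal is to show that $t+c^\top x\ge\Phi^*$.

Let $\mathcal M$ be the set of probability distributions on $D^L$ under which each arc $e$ is used with probability $f_e$. Decomposing $f$ into paths gives a distribution $\mu\in\mathcal M$. For each $i$, we also decompose the flows $f^{i,d}$, for $d\in D$, into paths and add the results. By (7), this gives a distribution $\mu_i\in\mathcal M$.

Every word in the decomposition of $f^{i,d}$ has $w^i=d$. Thus (7) and (9) yield

$$t+c^\top x\ \ge\ \sum_{i=1}^L\mathbb E_{\mu_i}\left[\psi_i(y^{i-1})+\rho_i\right]+\sum_v\sigma_v.\tag{10}$$

The terms in (10) are evaluated under different distributions. We will replace all of these with $\mu$, and show that the regret of the words outside $T_L$ covers the resulting loss. Define

$$\pi_i:=\max_{\nu\in\mathcal M}\ \nu\left(w^{\le i}\notin T_i\right),\qquad\Pi:=\sum_{i=1}^La_i^2\pi_i.$$

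Since $\pi_0=0$ and $a_i^2=a_{i-1}^2/4$, we have

$$\sum_{i=1}^La_i^2\pi_{i-1}\le\Pi/4.\tag{11}$$

**Claim 3.** *Let $i\ge1$, let $\chi:D^L\to[0,B]$ depend only on $w^{\le i}$, and let $\nu,\nu'\in\mathcal M$. Then:*

*(i) $\mathbb E_\nu\chi\le\mathbb E_{\nu'}\chi+2B\pi_{i-1}$.*

*(ii) If $\chi(w)=0$ whenever $w^{\le i-1}\notin T_{i-1}$, then $\mathbb E_\nu\chi\le\mathbb E_{\nu'}\chi+B\pi_{i-1}$.*

*Proof of claim.* The arc used in layer $i$ has the same distribution under $\nu$ and $\nu'$. We can therefore draw $w$ from $\nu$ and $w'$ from $\nu'$ jointly, so that they always use the same arc of that layer.

If both prefixes of length $i-1$ lie in $T_{i-1}$, then they coincide by Claim 2. The $i$-th digits coincide as well, so $\chi(w)=\chi(w')$. Thus $\chi(w)>\chi(w')$ only if one of the two prefixes lies outside $T_{i-1}$. This has probability at most $2\pi_{i-1}$, which proves (i).

In (ii), the inequality $\chi(w)>\chi(w')$ forces the prefix of $w$ into $T_{i-1}$. The prefix of $w'$ must then lie outside, which has probability at most $\pi_{i-1}$. ◇

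Let $X_i$ be the set of words $w\in D^L$ with $w^{\le i-1}\in T_{i-1}$ and $w^{\le i}\notin T_i$. The sets $X_1,\dots,X_L,T_L$ partition $D^L$. We also define two truncated functions:

- $\bar\rho_i(w):=\rho_i(w)$ if $w^{\le i}\in T_i$, and $\bar\rho_i(w):=0$ otherwise;
- $\bar s(w):=s(w)$ if $w\in T_L$, and $\bar s(w):=0$ otherwise.

The next three claims bound the three parts of (10).

**Claim 4.** $\displaystyle\sum_i\mathbb E_{\mu_i}\rho_i\ \ge\ \sum_i\mathbb E_\mu\bar\rho_i+K\Pi/4$.

*Proof of claim.* Apply Claim 3(ii) to the indicator function of $X_i$. For every $\nu\in\mathcal M$ we obtain

$$\nu(w^{\le i}\notin T_i)\le\pi_{i-1}+\nu(X_i)\le2\pi_{i-1}+\mu_i(X_i).$$

Hence $\mu_i(X_i)\ge\pi_i-2\pi_{i-1}$. We have $\rho_i\ge\bar\rho_i$ everywhere, and on $X_i$ we have $\rho_i>Ka_i^2$ and $\bar\rho_i=0$. Therefore

$$
\begin{aligned}
\mathbb E_{\mu_i}\rho_i&\ge\mathbb E_{\mu_i}\bar\rho_i+Ka_i^2(\pi_i-2\pi_{i-1})\\
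&\ge\mathbb E_\mu\bar\rho_i+Ka_i^2(\pi_i-3\pi_{i-1}).
\end{aligned}
$$

The second inequality is Claim 3(ii) for $\bar\rho_i$, with $B=Ka_i^2$. Summing over $i$ and using (11) proves the claim. ◇

**Claim 5.** $\displaystyle\sum_i\mathbb E_{\mu_i}\psi_i(y^{i-1})\ \ge\ \sum_i\mathbb E_\mu\psi_i(y^{i-1})-k\Pi$.

*Proof of claim.* Write

$$\psi_i(y^{i-1}(w))=\psi_i(0)+\sum_{j=1}^{i-1}\left[\psi_i(y^j(w))-\psi_i(y^{j-1}(w))\right].$$

The $j$-th bracket depends only on $w^{\le j}$ and lies in $[0,2ka_ia_j]$. By Claim 3(i), its means under $\mu$ and $\mu_i$ differ by at most $4ka_ia_j\pi_{j-1}$. By (11), the total loss is at most

$$4k\sum_ja_j\pi_{j-1}\sum_{i>j}a_i\ \le\ 4k\sum_ja_j^2\pi_{j-1}\ \le\ k\Pi.\qquad\diamond$$

**Claim 6.** $\displaystyle\sum_v\sigma_v\ \ge\ \mathbb E_\mu\bar s-kL\Pi$.

*Proof of claim.* Let $\bar w\in T_L$ end at the node $(L,v)$, and write $\lambda_v:=\lambda_v(f)$. Choose $l$ with $s(\bar w)=\alpha_l^\top\bar w+\beta_l$. Using (8), $\|\alpha_l\|_\infty\le1$, $s(\bar w)\ge0$ and $\lambda_v\ge\mu(\bar w)$, we get

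$$\sigma_v\ \ge\ \lambda_vs(\bar w)+\alpha_l^\top(z_v-\lambda_v\bar w)\ \ge\ \mu(\bar w)s(\bar w)-\sum_{i=1}^L\|z^i_v-\lambda_v\bar w^i\|_1.$$

By the definition of $\mu_i$,

$$z^i_v-\lambda_v\bar w^i=\sum_{w\text{ ending at }(L,v)}\mu_i(w)\,(w^i-\bar w^i).$$

The only word of $T_L$ in this sum is $\bar w$, and it contributes zero. The $\ell_1$-norm of the sum is thus at most $k$ times the $\mu_i$-probability that $w$ ends at $(L,v)$ and $w\notin T_L$.

We now sum over $\bar w\in T_L$. The end nodes are distinct, and all other $\sigma_v$ are nonnegative. Hence $\sum_v\sigma_v\ge\mathbb E_\mu\bar s-kL\pi_L$. Finally, $\pi_L\le\Pi$ because $a_L=1$. ◇

All terms are now evaluated under $\mu$. Their sum is the mean of

$$\bar\Phi(w):=\sum_{i=1}^L\left(\psi_i(y^{i-1}(w))+\bar\rho_i(w)\right)+\bar s(w).$$

**Claim 7.** $\mathbb E_\mu\bar\Phi\ \ge\ \Phi^*-(4k+1)\Pi$.

*Proof of claim.* If $w\in T_L$, then $\bar\Phi(w)=\Phi(w)\ge\Phi^*$.

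Let now $w\in X_j$. Define $w'\in D^L$ by keeping the first $j-1$ digits of $w$ and continuing with digits of regret zero. Then $\rho_i(w')=\bar\rho_i(w)$ for every $i$. For $i\le j$, the vectors $y^{i-1}(w)$ and $y^{i-1}(w')$ are equal. For $i>j$, they differ by less than $2a_j$ in each coordinate. Since $s(w')\le1\le a_j^2$, we obtain

$$\Phi^*\le\Phi(w')\le\bar\Phi(w)+\sum_{i>j}4ka_ia_j+s(w')\le\bar\Phi(w)+(4k+1)a_j^2.$$

The claim follows by taking means, because $\mu(X_j)\le\pi_j$. ◇

Combining (10) with Claims 4–7 gives

$$t+c^\top x\ \ge\ \Phi^*+\left(K/4-kL-5k-1\right)\Pi\ \ge\ \Phi^*,$$

since $K/4=7kL\ge kL+5k+1$. This proves Proposition 1, and with it Theorems 4, 1 and 2. □

## 3 Description of the algorithm

In this section we prove Theorem 3. We return to the notation of (1) and assume that the instance is perfect. Restricting a perfect instance to a parity class or to a box need not preserve perfection, so we cannot simply run the algorithm of [4] with LPs in place of MILPs. Instead we vary only the objective, and use parity only in the analysis.

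### 3.1 Subdivision

By rational diagonalization (see [4, 6]) and scaling by powers of two, we can write in polynomial time

$$g(x)=h^\top x-\|y(x)\|_\gamma^2,\qquad\|u\|_\gamma^2:=\sum_{r=1}^k\gamma_ru_r^2,$$

where $1\le\gamma_r<4$. Here $y$ now denotes a rational linear map to $\mathbb R^k$ that does not involve the auxiliary variables. For $u\in\mathbb Q^k$, the function

$$g_u(x):=g(x)+\|y(x)-u\|_\gamma^2$$

is affine. By lexicographic linear programming, we can find in polynomial time a minimizer $x^u$ of $g_u$ over $P$ that projects to a vertex of $Q$. Since the instance is perfect, $x^u$ is feasible.

The value $g^*$ is attained at a vertex of $Q$. The vertices of $Q$ are projections of vertices of $P$, so they have polynomial size [18]. We can therefore compute a rational $\eta>0$ of polynomial size such that distinct values of $g$ at vertices of $Q$ differ by more than $\eta$.

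Let $B:=2^p\lceil5\sqrt{k/\epsilon}\rceil^k$. The algorithm maintains a list of cubes of a common side length $\ell$, starting with one cube that contains $y(P)$. Each round has three steps.

1. Compute $x^u$ for the center $u$ of each cube. Let $U$ be the smallest value of $g$ among all points computed so far.
2. Keep only the cubes with $g_u(x^u)\le U+k\ell^2$.
3. If $k\ell^2\le\eta$, or if more than $B$ cubes are kept, return a point of value $U$. Otherwise, split each kept cube into $2^k$ cubes of side $\ell/2$.

There are $\operatorname{poly}(\varphi)$ rounds. Each round handles at most $2^kB$ cubes, whose centers have polynomial size. For fixed $k$, the running time is $2^p\epsilon^{-k/2}\operatorname{poly}(\varphi)$.

### 3.2 Approximation guarantee

Let $x^*$ be an optimal solution, and let $\Gamma:=g_{\max}-g^*$.

**Claim 8.** *In every round, a cube containing $y(x^*)$ is kept, and $U\le g^*+k\ell^2$.*

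*Proof of claim.* By induction, the round starts with a cube that contains $y(x^*)$. Its center $u$ satisfies $\|y(x^*)-u\|_\gamma^2\le4k(\ell/2)^2=k\ell^2$. Hence

$$U\le g(x^u)\le g_u(x^u)\le g_u(x^*)\le g^*+k\ell^2\le U+k\ell^2.\qquad\diamond$$

**Claim 9.** *If $k\ell^2>\epsilon\Gamma$, then at most $B$ cubes are kept.*

*Proof of claim.* Since $g(x^u)\ge U$, the center $u$ of a kept cube satisfies $\|y(x^u)-u\|_\gamma\le\sqrt k\,\ell$.

Let $u,u'$ be centers of kept cubes such that the integer coordinates of $x^u$ and $x^{u'}$ agree modulo $2$. As in [4], the midpoint of these two points is feasible. Its objective value is

$$\tfrac12\left(g(x^u)+g(x^{u'})\right)+\tfrac14\|y(x^u)-y(x^{u'})\|_\gamma^2,$$

so $\|y(x^u)-y(x^{u'})\|_\gamma\le2\sqrt\Gamma$. It follows that

$$\|u-u'\|_\infty\le2\sqrt\Gamma+2\sqrt k\,\ell\le4\ell\sqrt{k/\epsilon}.$$

The centers lie on a grid of spacing $\ell$. Each of the $2^p$ parity classes therefore accounts for at most $(4\sqrt{k/\epsilon}+1)^k\le B/2^p$ kept cubes. ◇

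If the algorithm stops with $k\ell^2\le\eta$, then Claim 8 and the choice of $\eta$ give $U=g^*$. Otherwise more than $B$ cubes were kept, and Claims 8 and 9 give $U-g^*\le k\ell^2\le\epsilon\Gamma$. In both cases the returned point is an ϵ-approximate solution. This proves Theorem 3. □
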